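# What Champion–Challenger Sensing Optimizes in Correlated Combinatorial Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a simple rule for locating anomalous streams in correlated Gaussian noise: take the linear measurement that best separates the two most likely hypotheses, and repeat. Yang and Xing (2026) build their algorithm ECC-AHT on this rule and state that it is asymptotically optimal. We ask what the rule actually optimizes. Among the designs that refute every alternative, an optimal one has least trace. We prove that the rule converges almost surely to the one of least *Frobenius norm*. This gives its exact asymptotic sample complexity for every covariance matrix. With $K$ streams and known signals, the rule loses a factor of at most $(1+\sqrt{K-1})/2$, and this factor is attained for every number of anomalies. Multiplying each measurement by a fractional power of the accumulated design replaces the Frobenius norm by any Schatten $p$-norm with $1<p\le2$. The resulting closed-form measurements come within any factor $1+\varepsilon$ of optimal, even when signal strengths are unknown. The endpoint $p=1$ is not optimal.

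## 1 Introduction

A monitoring system that can measure linear combinations of its streams has a continuum of experiments to choose from. When noise is correlated, some combinations are far more informative than others. The best long-run mixture solves a semidefinite program with one constraint for every wrong answer.

Yang and Xing (2026) propose a shortcut. Their algorithm compares the current best hypothesis, the champion, with its closest rival, the challenger. It then takes the best measurement for that pair alone.

However, every measurement also carries evidence about the other rivals, and so changes which of them is selected next. A sequence of pairwise optimal steps need not be optimal. It is not even clear that the accumulated design settles down.

Our key observation is that *the rule is a perceptron on matrices*. Each rival imposes a linear constraint on the design matrix. The rule finds the least satisfied constraint and adds a multiple of its normal vector. It therefore maximizes a Euclidean margin, whereas the number of samples is a trace.

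We make three contributions. First, we identify the limiting design and the exact sample complexity of the rule. Second, we determine its worst-case loss. For one anomaly, we also characterize the instances on which it loses nothing. These results disprove the optimality theorems stated for ECC-AHT, already under white noise. Third, we show that a matrix power in the measurement formula makes the loss arbitrarily small.

## 2 Related Work

### 2.1 Top-Two Methods and Model Discrimination

Measuring where two fitted models disagree most goes back to Hunter and Reiner (1965). Atkinson and Fedorov (1975) treat several models. Top-two sampling brought pairwise comparison to bandits (Russo, 2016). Kartik et al. (2020) show that probing the most plausible alternative is optimal for verifying a homogeneous system, where each probe concerns one alternative only. Theorem 4.3 shows that a similar orthogonality is necessary in our model.

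You et al. (2023) choose between two candidate arms according to their current contributions to the evidence. Our rule at $p=1$ is a matrix analogue of that idea.

### 2.2 Margin Maximization and Implicit Bias

For $p=2$, finitely many hypotheses and no noise, our recursion is essentially the MinOver perceptron of Krauth and Mézard (1987), whose convergence to maximum margin is known. We take the use of a normalized margin as a Lyapunov function from Lyu and Li (2020).

For $p<2$, the recursion has spurious singular fixed points. Related dynamics in matrix factorization were conjectured to minimize the trace norm (Gunasekar et al., 2017), but do not in general (Li et al., 2021). Our proof excludes the spurious points by a trace inequality that holds for every $p>1$.

### 2.3 Sequential Design of Experiments

The optimal rate is classical (Chernoff, 1959; Nitinawarat et al., 2013). Standard procedures attain it by solving the design problem (Garivier and Kaufmann, 2016) or by running a no-regret learner (Degenne et al., 2019). A recent preprint (arXiv:2612.45534) finds the minimal search time for one anomalous Gaussian channel, also with linear measurements. To our knowledge, no earlier work determines the rate of the champion–challenger rule with continuous measurements, or analyzes the family below.

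## 3 Methodology

### 3.1 Problem Formulation

An unknown set $S^\star$ of $n$ out of $K$ streams is anomalous, where $1\le n<K$. Under hypothesis $S$, the mean is $\mu=\mu_0+\sum_{k\in S}a_ke_k$. Each strength $a_k$ lies in a known compact set that excludes zero. The strengths are *known* if these sets are singletons, as in Yang and Xing (2026).

A measurement $c\ne0$ returns $c^\top\mu$ plus independent Gaussian noise of variance $c^\top\Sigma c$. Both $\mu_0$ and $\Sigma\succ0$ are known. A procedure is $\delta$-correct if, under every admissible mean, it stops almost surely and errs with probability at most $\delta$.

### 3.2 Geometry of the Measurements

Put $\theta=\Sigma^{-1/2}(\mu-\mu_0)$ and $u=\Sigma^{1/2}c/|\Sigma^{1/2}c|$. After centering and scaling, the observations become
$$y_t=\langle u_t,\theta^\star\rangle+\xi_t,\qquad |u_t|=1,\quad \xi_t\sim N(0,1).$$

The hypotheses are disjoint compact sets $\Theta_S$. Let $R$ be the diameter of their union $\Theta$. We take measurements in the span of $\Theta-\Theta$ and identify it with $\mathbb R^d$. Here $d\le K$, and $d=K-1$ for known strengths.

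For known strengths, $\Theta_S=\{\sum_{k\in S}\vartheta_k\}$ with $\vartheta_k=a_k\Sigma^{-1/2}e_k$. Every affinely independent configuration of $K$ points in $\mathbb R^{K-1}$ arises as $(\vartheta_k)$, up to isometry. To realize one, append a coordinate $1$ to each point, take $\Sigma^{-1}$ to be the Gram matrix, and set $a_k=1$.

### 3.3 A Family of Champion–Challenger Rules

Fix $p\in(1,2]$ and put $\alpha=1-p/2$. Define
$$W_t=I+\sum_{s\le t}u_su_s^\top,\qquad Q_t(\theta)=\frac12\sum_{s\le t}(y_s-\langle u_s,\theta\rangle)^2 .$$

**Algorithm CC($p$).** For $t=0,1,\dots$, breaking ties by a fixed rule:

1. **Champion.** Let $\hat\theta_t\in\Theta_{\hat S_t}$ minimize $Q_t$ over $\Theta$.
2. **Challenger.** Let $\tilde\theta_t$ minimize $Q_t$ over $\Theta\setminus\Theta_{\hat S_t}$.
3. **Stopping.** Set $\tau=t$ and return $\hat S_t$ if
$$\Lambda_t:=Q_t(\tilde\theta_t)-Q_t(\hat\theta_t)>\log(1/\delta)+\tfrac12\log\det W_t+\tfrac12R^2 .$$
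4. **Measurement.** With $v_t=\hat\theta_t-\tilde\theta_t$, measure along
$$u_{t+1}=W_t^{\alpha}v_t\big/|W_t^{\alpha}v_t| .$$

When strengths are unknown, measurements number $1,4,9,\dots$ instead cycle through an orthonormal basis. We call these steps *forced* and all others *ordinary*. For known strengths, every step is ordinary.

The plain rule is CC(2). It measures $c\propto\Sigma^{-1}\Delta$, where $\Delta$ is the difference of the two means. For $n=1$ and known strengths, this is exactly the sampling rule of ECC-AHT whenever the $\ell_1$ constraint in its quadratic program is inactive. We assume this throughout.

For $n\ge2$, ECC-AHT uses approximate per-stream scores and single swaps. The last statement of Theorem 4.2 covers that version too. Appendix A shows why we use exact likelihoods.

## 4 Theoretical Analysis

We compare the best possible rate with the rate of CC($p$). All proofs are in Appendix B.

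### 4.1 The Benchmark

Let $V=\{\theta^\star-\theta:\theta\in\Theta\setminus\Theta_{S^\star}\}$. For $W\succeq0$, define the margin and the optimal cost by
$$m(W)=\min_{v\in V}\tfrac12v^\top Wv,\qquad T_1=\min\{\operatorname{tr}W:W\succeq0,\ m(W)\ge1\}.$$

The standard change-of-measure inequality (Garivier and Kaufmann, 2016) states that, for $\delta<1/2$, every $\delta$-correct procedure satisfies
$$\mathbb E\sum_{t\le\tau}\tfrac12\langle u_t,v\rangle^2\ge\mathrm{kl}(\delta,1-\delta)\qquad(v\in V).\tag{1}$$
Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(\delta,1-\delta)\sim\log(1/\delta)$. Hence $\mathbb E\tau\ge T_1\,\mathrm{kl}(\delta,1-\delta)$.

Yang and Xing use the single-measurement rate $\Gamma^\star=\max_{|u|=1}m(uu^\top)\le1/T_1$. Equality holds in the examples of Theorem 4.2 and Section 5, so the losses there do not depend on which benchmark is used.

### 4.2 What the Rule Optimizes

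Write $\|W\|_p=(\operatorname{tr}W^p)^{1/p}$, and define
$$D_p=\arg\min\{\|W\|_p:W\succeq0,\ m(W)\ge1\},\qquad T_p=\operatorname{tr}D_p .$$
The minimizer is unique by strict convexity.

**Theorem 4.1 (Limiting Design and Exact Sample Complexity).** *For every instance and every $p\in(1,2]$, CC($p$) is $\delta$-correct. If it is run without stopping, then $W_t/t\to D_p/T_p$ almost surely. Moreover,*
$$\lim_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}=T_p .$$

The rule thus minimizes one norm and pays for another. The same limit holds for any threshold of the form $(1+o(1))\log(1/\delta)+O(\log(t+2))$, including that of Yang and Xing.

### 4.3 The Price of Pairwise Design

Define
$$\Phi_p(d)=\max_{0\le x\le1}\frac{1+(d-1)x}{1+(d-1)x^p}.$$

**Theorem 4.2 (Sharp Worst-Case Loss).** *For every instance,*
$$1\le \frac{T_p}{T_1}\le\Phi_p(d)\le d^{1-1/p},\qquad \Phi_2(d)=\frac{1+\sqrt d}{2}.$$
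*If $n=1$ or $p=2$, some instance with known strengths has $T_p/T_1=\Phi_p(K-1)$.*

*On the extremal instance for $p=2$, every $\delta$-correct procedure that uses only measurements $c\propto\Sigma^{-1}(a_ie_i-a_je_j)$ has $\mathbb E\tau\ge T_2\,\mathrm{kl}(\delta,1-\delta)$.*

No change to the scores, the choice of pair or the stopping rule can therefore remove the loss of ECC-AHT. The measurements themselves must change.

**Theorem 4.3 (One Anomaly).** *Let $n=1$ and let the strengths be known. There is a unique representation $D_2=\sum_{v\in J}\pi_vvv^\top$ with $J\subset V$ and $\pi_v>0$.*

*(a) $T_2=T_1$ if and only if the vectors in $J$ are pairwise orthogonal.*

*(b) Let $\chi$ be the condition number of $\operatorname{diag}(a)\Sigma^{-1}\operatorname{diag}(a)$. Then $T_2/T_1\le1+\chi$, and no smaller function of $\chi$ works for all $K$.*

Orthogonality of two vectors in $V$ confines $\Sigma$ to a null set. So for one anomaly and almost every $\Sigma$, ECC-AHT is optimal only when a single rival determines its limiting design.

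### 4.4 Recovering Optimality

**Corollary 4.4.** *If $d\ge2$ and $1<p\le\min\{2,1+\varepsilon/\log d\}$, then $T_p\le e^\varepsilon T_1$ on every instance. For known strengths, there is a choice $p(\delta)\downarrow1$, independent of $S^\star$, for which $\mathbb E\tau\sim T_1\log(1/\delta)$ under every hypothesis.*

## 5 Examples

The values below come from closed forms in Appendix B.5. We report no simulations.

### 5.1 Is the Loss Present in Standard Models?

Take equal known strengths $a$ and $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0\le\rho<1$. For every $n$,
$$T_1=\frac{2(1-\rho)\,n(K-n)}{a^2K},\qquad \frac{T_2}{T_1}=\frac{2K}{K+2}.\tag{2}$$
The plain rule is suboptimal for all $K\ge3$. For large $K$, it takes nearly twice as many samples as necessary.

### 5.2 How Much Does the Matrix Power Help?

The table gives $T_p/T_1$ for $K=100$, $n=1$, equal known strengths and independent noise.

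| Noise variances | $p=2$ | $p=3/2$ | $p=5/4$ |
|---|---|---|---|
| All equal | 1.96 | 1.01 | 1.00 |
| $\sqrt{99}$ times larger on the anomalous stream | 5.47 | 1.69 | 1.01 |

The second row attains the worst case for $p=2$.

## 6 Conclusion

Champion–challenger sensing finds the design of least Frobenius norm. This determines its sample complexity and its worst-case loss. A fractional power of the accumulated design moves the objective toward the trace and makes the loss arbitrarily small.

Our guarantees are asymptotic in $\delta$, and the schedule $p(\delta)$ is not explicit. Finding the two most likely subsets can also be expensive for large $n$. Convergence rates and efficient approximate inference remain open.

## Impact Statement

This work is theoretical. It identifies cases in which a proposed monitoring algorithm is slow or incorrect, which matters for safety-related uses.

## Appendix A. Limitations of Two Natural Variants

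### A.1 Per-Stream Scores

ECC-AHT scores stream $k$ by the log-likelihood ratio of "only $k$ is anomalous" against "no stream is anomalous". Its estimate consists of the top $n$ streams, and it compares those ranked $n$ and $n+1$.

**Proposition A.1.** *Let $K=n+1\ge3$, $\Sigma=I$ and $a_k=a>0$. Start from equal scores with a fixed tie-breaking rule. For some $S^\star$, the estimate of ECC-AHT is wrong at all times with probability at least $1-2/(e^{a^2/16}-1)$.*

*Proof.* Let $i,j$ be the first pair compared. Let $S^\star$ omit a third stream $k$. The centered measurement along $(e_i-e_j)/\sqrt2$ is then pure noise. After $t$ such measurements, the scores of $i$ and $j$ have changed by
$$\pm\frac a{\sqrt2}\sum_{s\le t}\xi_s-\frac{a^2t}4,$$
and all other scores are unchanged. With probability at least $1-2\sum_{t\ge1}e^{-a^2t/16}$, both expressions are negative for every $t\ge1$. On that event, $i$ and $j$ are compared forever, and $k$ never leaves the estimate. ∎

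For strong signals and small $\delta$, no stopping rule can make this estimate $\delta$-correct.

### A.2 The Endpoint $p=1$

Since $T_p\to T_1$ as $p\downarrow1$, one might expect $\alpha=1/2$ to be optimal.

**Proposition A.2.** *For some instance with $K=3$, $n=1$ and known strengths, CC(1) has $\liminf_{\delta\to0}\mathbb E\tau/\log(1/\delta)>T_1$.*

*Proof.* We use (3)–(5) of Appendix B.1, which hold for any sampling rule. Take $V=\{v,v'\}$ with $v=(1,0)$ and $v'=(3,1)$. Then $T_1=2$. Label the streams so that the first measurement is along $v'$.

Consider the deterministic recursion that uses $v$ at every later step. Write
$$W_t=\begin{pmatrix}A_t&r_tA_t\\ r_tA_t&r_t^2A_t+s_t\end{pmatrix},\qquad r_1=3/19 .$$
In dimension two, $W^{1/2}\propto W+\sqrt{\det W}\,I$. The next measurement therefore has slope $\sigma_t=r_t/(1+\sqrt{s_t/A_t})$, and $0<r_t-\sigma_t\le r_t\sqrt{s_t/A_t}$.

The number $r_{t+1}$ is an average of $r_t$ and $\sigma_t$, with weight at most $1/A_t$ on $\sigma_t$. Hence $0<r_{t+1}<r_t<1/4$ and $A_t\ge t/2$. Since $s_t=\min_x(x,1)W_t(x,1)^\top$, we obtain
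$$s_{t+1}\le s_t+(r_t-\sigma_t)^2\le s_t\Big(1+\frac1{8t}\Big),\qquad r_{t+1}\ge r_t\Big(1-\frac{\sqrt{s_t}}{A_t^{3/2}}\Big).$$
Thus $s_t=O(t^{1/8})$ and $\sum_t\sqrt{s_t}A_t^{-3/2}<\infty$. It follows that $r_t$ and $\sigma_t$ tend to some $r>0$, and $A_t/t\to1/(1+r^2)$.

Along this sequence, $L_t(v)$ and $L_t(v')-L_t(v)$ have independent Gaussian increments, with bounded variances and means bounded below by a positive constant. Both increase linearly with $\xi_1$. So with positive probability both stay positive for all $t\ge1$. On that event, CC(1) follows the recursion and $\tau/\log(1/\delta)\to2(1+r^2)$.

On almost every path, (4), (5) and $m(W_t)\le(t+2)/2$ give $\liminf\tau/\log(1/\delta)\ge2$. Fatou's lemma completes the proof. ∎

## Appendix B. Proofs of Theoretical Results

### B.1 Preliminaries and Notation

Put $q=p-1=1-2\alpha$, and use the convention $W^0=I$. Constants $c,C>0$ depend only on the instance and on $p$.

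Let $X_t=\sum_{s\le t}u_s\xi_s$ and $\eta_t=R^2/2+R\max_{s\le t}|X_s|$. Define
$$L_t(v)=Q_t(\theta^\star-v)-Q_t(\theta^\star)=\tfrac12v^\top(W_t-I)v+\langle v,X_t\rangle .$$
Then
$$|L_t(v)-\tfrac12v^\top W_tv|\le\eta_t\qquad(|v|\le R).\tag{3}$$

Each coordinate of $X_t$ has centered, conditionally Gaussian increments of variance at most one. The exponential maximal inequality gives
$$\mathbb P\Big(\max_{s\le t}|X_s|>\varepsilon t\Big)\le2d\,e^{-\varepsilon^2t/(2d)}.\tag{4}$$
In particular, $\eta_t=o(t)$ almost surely.

We always have $-\eta_t\le L_t(\theta^\star-\hat\theta_t)\le0$. If $\hat S_t=S^\star$, then $L_t(\theta^\star-\tilde\theta_t)=\min_VL_t$. Otherwise $L_t(\theta^\star-\tilde\theta_t)\le0$ and $m(W_t)\le\eta_t$. In both cases, (3) yields
$$|\Lambda_t-m(W_t)|\le2\eta_t,\qquad v_t^\top W_tv_t\le4m(W_t)+12\eta_t.\tag{5}$$

By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$,
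$$X_t^\top W_t^{-1}X_t\le\log\det W_t+2\log(1/\delta)\quad\text{for all }t.\tag{6}$$

Let $\mathcal G$ be the convex hull of $\{vv^\top:v\in V\}$, which is compact. Let $F(W)=m(W)/\|W\|_p$. Its maximizers are the positive multiples of $D_p$.

**Lemma B.1 (Certificate).** *Let $A\succeq0$ and $G\in\mathcal G$. If $A^q$ is a positive multiple of $G$ and $\frac12\operatorname{tr}(GA)=m(A)$, then $D_p=A/m(A)$.*

*Proof.* Hölder's inequality gives
$$m(W)\le\tfrac12\operatorname{tr}(GW)\le\tfrac12\|G\|_{p/q}\|W\|_p$$
for all $W\succeq0$. Both inequalities are equalities at $W=A$, so $A$ maximizes $F$. ∎

### B.2 Linear Growth of the Margin

Put $b_t=1/(v_t^\top W_t^{2\alpha}v_t)$ at ordinary steps, and $b_t=0$ at forced steps. At an ordinary step,
$$W_{t+1}-W_t=b_t\,W_t^\alpha v_tv_t^\top W_t^\alpha.\tag{7}$$

**Lemma B.2 (Trace Inequality).** *Let $z_t=u_{t+1}^\top W_t^{-1}u_{t+1}\le1$. Then*
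$$\operatorname{tr}W_{t+1}^q-\operatorname{tr}W_t^q\ge\frac{q\,b_t|v_t|^2}{1+z_t},\qquad\sum_{s<t}z_s\le2d\log(t+1).$$

*Proof.* Write $u=u_{t+1}$. By concavity of $W\mapsto\operatorname{tr}W^q$, the increment is at least $q\,u^\top W_{t+1}^{q-1}u$. We have $W_{t+1}\preceq(1+z_t)W_t$, and $x^{q-1}$ is operator nonincreasing. So the increment is at least $q\,u^\top W_t^{-2\alpha}u/(1+z_t)$. At an ordinary step, $u^\top W_t^{-2\alpha}u=b_t|v_t|^2$.

For the second claim, use $z_s\le2\log(1+z_s)$ and $\det W_{s+1}=(1+z_s)\det W_s$. ∎

**Lemma B.3 (Linear Growth).** *On every path, $m(W_t)\ge ct-3\eta_t$ for all $t\ge C$.*

*Proof.* Let $Y$ be the maximum of $v_s^\top W_sv_s/|v_s|^2$ over ordinary steps $s<t$. At most $\sqrt t$ of the first $t$ steps are forced.

If $\alpha>0$, Jensen's inequality gives $b_s|v_s|^2\ge Y^{-2\alpha}$ at ordinary steps. Lemma B.2 then gives
$$d(t+1)^q\ge\tfrac q2(t-\sqrt t)\,Y^{-2\alpha}.$$

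If $\alpha=0$, sum the identity $\|W_{s+1}\|_2^2-\|W_s\|_2^2=2u_{s+1}^\top W_su_{s+1}+1$ to get
$$t^2/d\le\|W_t\|_2^2\le d+t+2tY+2t^{3/2}.$$

In both cases, $Y\ge ct$ for $t\ge C$. The norms $|v_s|$ are bounded below because the sets $\Theta_S$ are disjoint and compact. The claim follows from (5), since $m(W_s)$ and $\eta_s$ are nondecreasing. ∎

### B.3 Convergence of the Design

**Lemma B.4 (Stabilization).** *Almost surely,*
$$\liminf\frac{m(W_t)}t>0,\qquad\operatorname{dist}(v_t,V)\to0,\qquad\tfrac12v_t^\top W_tv_t=m(W_t)+o(t).\tag{8}$$

*Proof.* The first claim follows from Lemma B.3 and (4). By (3), eventually $\min_VL_t>0$, and then $\hat S_t=S^\star$. For known strengths, this gives $\hat\theta_t=\theta^\star$.

For unknown strengths, put $e_t=\theta^\star-\hat\theta_t$. Letting $\delta\to0$ in (6) shows that $X_t^\top W_t^{-1}X_t=O(\log t)$ almost surely. Since $L_t(e_t)\le0$, Cauchy–Schwarz gives $e_t^\top W_te_t=O(\log t)$. The forced steps ensure $W_t\succeq c\sqrt t\,I$, so $e_t\to0$.

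In both cases, $v_t$ is within $o(1)$ of $\theta^\star-\tilde\theta_t$, which eventually minimizes $L_t$ over $V$. Now use (3) and $W_t\preceq(t+1)I$. ∎

**Lemma B.5 (Limit of the Design).** *On every path satisfying (8), $W_t/t\to D_p/T_p$. Moreover,*
$$2D_p^{\,q}/\operatorname{tr}D_p^{\,p}\in\mathcal G.\tag{9}$$

*Proof.*

**Step 1: Fluid limit.** Let $F_0=\liminf F(W_t)>0$. Since $F(W_{t+1})-F(W_t)\to0$, there are integers $t_k\to\infty$ with $F(W_{2t_k})\to F_0$.

We have $(t+1)^{-q}W_t\preceq W_t^{2\alpha}\preceq(t+1)^{2\alpha}I$. Together with (8), this shows that $b_tt^{2\alpha}$ is bounded above and away from zero at late ordinary steps. For $s\in[1,2]$, consider
$$\frac{W_{\lfloor t_ks\rfloor}}{t_k},\qquad t_k^{-q}\sum_{t_k\le t<\lfloor t_ks\rfloor}b_t,\qquad t_k^{-q}\sum_{t_k\le t<\lfloor t_ks\rfloor}b_tv_tv_t^\top .$$
Each changes by $O(1/t_k)$ per step. Along a subsequence, they converge uniformly to Lipschitz functions, which we write as $w(s)$, $\int_1^sb$ and $\int_1^sG$.

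Forced steps have density zero, and $W\mapsto W^\alpha$ is uniformly continuous on bounded sets of positive semidefinite matrices. Passing to the limit in (7) and (8) gives, for almost every $s$,
$$\dot w=w^\alpha Gw^\alpha,\qquad b>0,\qquad G/b\in\mathcal G,\qquad\tfrac12\operatorname{tr}(Gw)=b\,m(w).\tag{10}$$
For every $s$, we also have $\operatorname{tr}w(s)=s$ and $F(w(s))\ge F_0=F(w(2))$.

**Step 2: The normalized margin does not decrease.** Fix an interior $s$ where (10) holds and both $w$ and $m(w)$ are differentiable. The function
$$s'\mapsto\tfrac12\operatorname{tr}\big(G(s)w(s')\big)-b(s)\,m(w(s'))$$
is nonnegative and vanishes at $s$. Its derivative there is therefore zero. With $H=w^{\alpha/2}Gw^{\alpha/2}$, this gives
$$\frac{d}{ds}\log m(w)=\frac{\operatorname{tr}(G\dot w)}{\operatorname{tr}(Gw)}=\frac{\|H\|_2^2}{\operatorname{tr}(Gw)}.$$

Since $q+2\alpha=1$,
$$\frac d{ds}\log\|w\|_p=\frac{\operatorname{tr}(w^q\dot w)}{\operatorname{tr}w^p}=\frac{\operatorname{tr}(Gw)}{\operatorname{tr}w^p}.$$
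By Cauchy–Schwarz,
$$(\operatorname{tr}Gw)^2=(\operatorname{tr}Hw^{1-\alpha})^2\le\|H\|_2^2\operatorname{tr}w^p.\tag{11}$$
Hence the Lipschitz function $\log F(w(s))$ is nondecreasing.

**Step 3: The limit is a ray.** By Steps 1 and 2, $F(w(s))$ is constant. So (11) is an equality almost everywhere, and $H$ is a multiple of $w^{1-\alpha}$. Then $\dot w=w^{\alpha/2}Hw^{\alpha/2}$ is a multiple of $w$. Since $\operatorname{tr}w(s)=s$, we get $w(s)=sA$ with $A=w(1)$.

Define
$$\bar G=\frac{q}{2^q-1}\int_1^2G(s)\,ds .$$
By (10), $A^\alpha G(s)A^\alpha=s^{q-1}A$. Integrating gives
$$A^\alpha\bar GA^\alpha=A.\tag{12}$$
Also by (10), $\bar G$ is a positive multiple of some $G_0\in\mathcal G$ with $\frac12\operatorname{tr}(G_0A)=m(A)$.

**Step 4: Spurious rays are excluded.** We claim that $\bar G=A^q$. For $\alpha=0$, this is (12). For $\alpha>0$, equation (12) gives only $P\bar GP=A^q$, where $P$ projects onto the range of $A$.

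Sum Lemma B.2 over $t_k\le t<2t_k$ and divide by $t_k^q$. Replacing $1/(1+z_t)$ by $1$ changes the result by $O(t_k^{-1}\log t_k)$. In the limit,
$$(2^q-1)\operatorname{tr}A^q\ge q\int_1^2\operatorname{tr}G(s)\,ds=(2^q-1)\operatorname{tr}\bar G .$$
Thus $\operatorname{tr}\bar G\le\operatorname{tr}(P\bar GP)$. Since $\bar G\succeq0$, this forces $\bar G=P\bar GP=A^q$.

**Step 5: Identification.** Lemma B.1 now gives $D_p=A/m(A)$. So $\liminf F(W_t)=F(A)=\max F$. On the compact set $\{W\succeq0:\operatorname{tr}W=1\}$, the continuous function $F$ has the unique maximizer $D_p/T_p$. Therefore $W_t/t\to D_p/T_p$.

Finally, $G_0\propto D_p^{\,q}$ and $\frac12\operatorname{tr}(G_0D_p)=1$, which gives (9). ∎

### B.4 Proof of Theorem 4.1

**Step 1: Error probability.** If $\hat S_t\ne S^\star$, completing the square gives
$$\Lambda_t\le-L_t(\theta^\star-\hat\theta_t)\le\tfrac12X_t^\top W_t^{-1}X_t+\tfrac12R^2.$$
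On the event (6), the rule therefore never returns a wrong set.

**Step 2: Almost sure rate.** Lemmas B.4 and B.5 give the limit of the design. By (5), $\Lambda_t/t\to1/T_p$ almost surely. The threshold is $\log(1/\delta)+O(\log(t+2))$. Hence $\tau<\infty$ and $\tau/\log(1/\delta)\to T_p$ almost surely.

**Step 3: Expectations.** Lemma B.3 and (5) give $\Lambda_t\ge ct-5\eta_t$ for $t\ge C$. By (4), after adjusting constants, $\mathbb P(\tau>t)\le Ce^{-ct}$ whenever $t\ge C(1+\log(1/\delta))$. So $\tau/\log(1/\delta)$ is uniformly integrable for $\delta\le1/2$, and its mean tends to $T_p$. ∎

### B.5 Proof of Theorem 4.2 and the Examples

**Step 1: Upper bound.** The inequality $T_p\ge T_1$ holds by definition. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $D_p$, and let $W$ attain $T_1$. By (9),
$$1\le m(W)\le\frac{\operatorname{tr}(D_p^{\,q}W)}{\operatorname{tr}D_p^{\,p}}\le\frac{\lambda_1^qT_1}{\sum_i\lambda_i^p}.$$
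With $x_i=\lambda_i/\lambda_1$, this becomes
$$T_p/T_1\le\textstyle\sum_ix_i\big/\sum_ix_i^p.\tag{13}$$

By convexity, replacing $x_2,\dots,x_d$ by their mean can only increase the right side. This gives the bound $\Phi_p(d)$. Hölder's inequality and $\sum_ix_i^p\ge1$ give $\Phi_p(d)\le d^{1-1/p}$. For $p=2$, differentiation shows that $x=1/(1+\sqrt d)$ is a maximizer, with value $(1+\sqrt d)/2$.

**Step 2: A symmetric instance.** Let $d=K-1$, $x\in(0,1]$ and $g=x^q$. Decompose $\mathbb R^d$ orthogonally as $\mathbb Re\oplus E_1\oplus E_2$, where $|e|=1$, $\dim E_1=n-1$ and $\dim E_2=K-n-1$.

Let $(f_i)_{i\in S^\star}$ and $(f_j)_{j\notin S^\star}$ be centered regular simplices in $E_1$ and $E_2$. Scale each so that its average outer product is $g$ times the identity of its subspace. Put $\vartheta_i=e+f_i$ and $\vartheta_j=f_j$. These points are affinely independent, so they define an instance.

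The single swaps are $v=e+f_i-f_j$. Their average outer product is
$$G=ee^\top+g(I-ee^\top)\in\mathcal G.$$
An alternative that swaps $k$ streams has $\langle v,e\rangle=k$. So $2ee^\top$ is feasible, while $G\preceq I$ gives $m(W)\le\frac12\operatorname{tr}W$. Therefore $T_1=2=1/\Gamma^\star$.

Let $A=ee^\top+x(I-ee^\top)$, so that $A^q=G$. Single swaps have $v^\top Av=N:=1+(d-1)x^p$. All other alternatives have $v^\top Av\ge4$. If $n=1$ or $N\le4$, Lemma B.1 gives $D_p=2A/N$, and
$$\frac{T_p}{T_1}=\frac{1+(d-1)x}{1+(d-1)x^p}.\tag{14}$$
For $n=1$, choose the maximizing $x$. For $p=2$, the choice $x=1/(1+\sqrt d)$ has $N<2$ and works for every $n$.

**Step 3: Arbitrary pairwise procedures.** Let $p=2$, and let $u$ be a unit vector parallel to $\vartheta_k-\vartheta_l$. If exactly one of $k,l$ lies in $S^\star$, then $u^\top Gu=N/(1+(d-1)x)=2/T_2$. Otherwise $u^\top Gu=x\le2/T_2$. Averaging (1) over single swaps gives $\mathbb E\tau/T_2\ge\mathrm{kl}(\delta,1-\delta)$. This completes the proof of the theorem. ∎

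**Independent noise.** Let $n=1$ and $a_k=1$. Give the anomalous stream variance $\sigma^2$ and the others variance one. The Gram matrix of $V$ is $I+\sigma^{-2}\mathbf 1\mathbf 1^\top$. In Step 2 it is $gd\,I+(1-g)\mathbf 1\mathbf 1^\top$. The two agree up to scale when
$$g=\sigma^2/(\sigma^2+d).\tag{15}$$
Equation (14) with $x=g^{1/q}$ gives the table.

**Equicorrelated noise.** On zero-sum vectors, $\Sigma^{-1}$ acts as $I/(1-\rho)$. After rescaling by $a/\sqrt{1-\rho}$, we may take $v=\mathbf 1_{S^\star}-\mathbf 1_S$. Put $n'=K-n$, and let $G$ again average $vv^\top$ over single swaps.

A swap of $k$ streams has $v^\top Gv=(kK+2k^2)/(nn')$, which is least at $k=1$. Since $\operatorname{tr}G=2$, Lemma B.1 with $A=G$ gives $T_2=4nn'/(K+2)$.

On zero-sum vectors, the eigenvalues of $G$ lie in $\{1/n,\,1/n',\,K/(nn')\}$. The largest has unit eigenvector $e\propto\mathbf 1_{S^\star}/n-\mathbf 1_{[K]\setminus S^\star}/n'$, and $\langle e,v\rangle^2=k^2K/(nn')$. Hence $T_1=1/\Gamma^\star=2nn'/K$. Undoing the scaling proves (2).

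### B.6 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* The $K-1$ vectors in $V$ are linearly independent, and so are their outer products. The representation exists by (9) and is therefore unique. Taking the inner product of the matrix in (9) with $D_2$ shows that $v^\top D_2v=2$ for all $v\in J$.

(a) If $J$ is orthogonal, then $D_2=\sum_{v\in J}2vv^\top/|v|^4$. Every feasible $W$ satisfies
$$\operatorname{tr}W\ge\sum_{v\in J}\frac{v^\top Wv}{|v|^2}\ge\sum_{v\in J}\frac2{|v|^2}=T_2.$$

Conversely, suppose $D_2$ attains $T_1$. The trace program is strictly feasible. Semidefinite duality gives $\gamma_v\ge0$ such that $Z=I-\sum_{v\in V}\gamma_vvv^\top$ satisfies $ZD_2=0$. Each $v'\in J$ lies in the range of $D_2$, so
$$v'=\sum_{v\in V}\gamma_v\langle v,v'\rangle v.$$
By linear independence, $\gamma_{v'}>0$, and $\gamma_v\langle v,v'\rangle=0$ for $v\ne v'$. Since this holds for every $v'\in J$, the set $J$ is orthogonal.

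(b) Let $S^\star=\{1\}$, and let the eigenvalues of $M=\operatorname{diag}(a)\Sigma^{-1}\operatorname{diag}(a)$ lie in $[\lambda,\chi\lambda]$. Normalize $\pi$ to a probability vector supported on streams $2,\dots,K$. Put $G=\sum\pi_vvv^\top$ and $\bar v=\sum\pi_vv$. Then
$$\lambda_{\max}(G)\ge|\bar v|^2=(e_1-\pi)^\top M(e_1-\pi)\ge\lambda,$$
$$\operatorname{tr}G=|\bar v|^2+\operatorname{tr}\big(M(\operatorname{diag}\pi-\pi\pi^\top)\big)\le|\bar v|^2+\chi\lambda .$$
By (13), $T_2/T_1\le\operatorname{tr}G/\lambda_{\max}(G)\le1+\chi$. For sharpness, take $\sigma^2=\chi$ in (15) and let $d\to\infty$ in (14). ∎

*Proof of Corollary 4.4.* The first claim follows from $d^{1-1/p}\le e^\varepsilon$. For known strengths, there are finitely many possible truths. By Theorem 4.1, there are $\delta_k\downarrow0$ such that CC($1+1/k$) satisfies
$$\mathbb E\tau\le(T_{1+1/k}+1/k)\log(1/\delta)$$
under all of them whenever $\delta\le\delta_k$. Use $p(\delta)=1+1/k$ for $\delta\in(\delta_{k+1},\delta_k]$. Theorem 4.2 and (1) then give $\mathbb E\tau\sim T_1\log(1/\delta)$. ∎
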